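# Geometry of Sampling Noise: Instance-Optimal Perturbation for Arbitrary Sensitivity Sets and a $d^{1/4}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal perturbation of a subsampled sum under Rényi Differential Privacy (RDP), for records clipped to an arbitrary set $\mathsf S\subset\mathbb R^d$. The standard approach fits Gaussian noise to $\mathsf S$ and pays the sampling error on top. But sampling error also hides records, and it can change the best noise even in directions that the data never touch.

We show that a semidefinite program lower bounds the error of every unbiased mechanism at every dataset. We then determine when a single mechanism can attain this bound at all datasets. On the positive side, for every $\mathsf S$ there is a mechanism within a factor $1+\gamma$ of the bound everywhere, once the noise multiplier $\sigma$ exceeds $C_\gamma d^{1/4}$. It uses no public data or distributional assumption, and it lowers the error by up to a factor of two. For symmetric sets, $\sigma\ge C_\gamma\sqrt{\log 2d}$ suffices. On the negative side, the exponent $1/4$ is optimal: for a set of linear-layer gradients, every unbiased mechanism loses a constant factor at some dataset when $1\ll\sigma\ll d^{1/4}$. These thresholds are stated for a fixed Rényi order.

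## 1 Introduction

A step of private stochastic gradient descent (DP-SGD) samples a batch, clips each gradient to a set $\mathsf S$, and perturbs the sum. Xiao, Wan and Devadas [1] determined the best Gaussian noise for symmetric sets, hypercubes and hybrid clipping. They also introduced twice sampling, so that the sampling reflects the shape of $\mathsf S$ as well. Two difficulties remain in combining noise and sampling.

**Unused Sampling Error**: Amplification analyses use the chance that the protected record is left out, and they condition on which other records are drawn. The randomness of those other records therefore counts as error but not as protection.

**Sensitive Noise Geometry**: If this randomness is counted, the best remaining noise depends on the data. For a general $\mathsf S$, one record can move its covariance in very many directions, so the noise itself may expose the record.

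This leads to three questions.

a). **What is the optimal perturbation for a sensitivity set once the sampling error is counted?**

b). **Can one private mechanism attain it at every dataset?**

c). **Does the curse of dimensionality affect this adaptation, and for which geometries?**

### Contributions and Paper Organization

a). In Section 3 we identify the benchmark: the least trace of a matrix that covers $\mathsf S$ and dominates the sampling covariance (Theorem 3.1).

b). In Section 4 we attain it at all datasets simultaneously (Theorem 4.4). The required noise multiplier is governed by an index $D(\mathsf S)\le2\sqrt d$ built from Kolmogorov widths. The construction combines a noisy estimate of a small principal block with a proximal form of the semidefinite program, whose solution stays secret.

c). In Section 5 we show that $d^{1/4}$ is necessary (Theorem 5.1). The bound covers all unbiased mechanisms on the batch, including those whose noise is neither Gaussian nor additive.

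Section 6 treats the clipping sets of [1]. Sections 7 and 8 discuss related works and limitations.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm. Constants in $O(\cdot)$ are absolute. The set $\mathsf S$ is compact and spans $\mathbb R^d$. A dataset $X$ is a finite multiset of clipped records $x_i\in\mathsf S$. Adjacent datasets differ by adding or removing one record.

**Definition 2.1 (RDP [2]).** A mechanism with output laws $\mathbb P_X$ is $(\alpha,\epsilon)$-RDP if $\mathbb E_{\mathbb P_X}(d\mathbb P_{X'}/d\mathbb P_X)^\alpha\le e^{(\alpha-1)\epsilon}$ for all ordered adjacent pairs. We allow any real $\alpha\ge2$.

**Definition 2.2 (Batch Mechanism).** A batch mechanism draws a batch $B$ that contains each record independently with probability $q\in(0,1)$. It then outputs a randomized function $Y\in\mathbb R^d$ of the sampled multiset. It is *unbiased* if $\mathbb EY=q\sum_ix_i$ for every $X$, and its error is $\mathrm{err}(X)=\operatorname{Tr}\operatorname{Cov}(Y)$. It is *$(\alpha,\sigma)$-private* if it is $(\alpha,\alpha q^2/(2\sigma^2))$-RDP.

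To leading order, $\sigma$ is the usual noise multiplier. If $t$ iterations share an RDP budget $\rho\alpha$, then $\sigma=q\sqrt{t/(2\rho)}$. A threshold on $\sigma$ is thus a threshold on the sampling rate.

We use two standard facts. If $Z_i$ are independent centered $d\times d$ symmetric matrices with $\|Z_i\|\le L$ and $\|\sum\mathbb EZ_i^2\|\le\nu$, then [3, Theorem 6.1.1]

$$\mathbb E\Big\|\sum Z_i\Big\|\le\sqrt{2\nu\log2d}+\tfrac13L\log2d. \tag{1}$$

A $k\times k$ matrix of independent standard Gaussians has expected operator norm at most $2\sqrt k$ [4, Theorem 7.3.1].

## 3 A Warm-Up: Counting the Sampling Error

The batch sum has covariance $M_X=q(1-q)\sum_ix_ix_i^T$. Define

$$\mathcal K=\{C:\ C\succeq\sigma^2ss^T\ \text{for all }s\in\mathsf S\},\qquad V(M)=\min\{\operatorname{Tr}C:\ C\in\mathcal K,\ C\succeq M\}.$$

Equivalently, $C\in\mathcal K$ when $C\succ0$ and $s^TC^{-1}s\le\sigma^{-2}$ on $\mathsf S$. The case $M=0$ is the optimal Gaussian noise problem of [1], and we write $V(0)=\sigma^2\Gamma(\mathsf S)^2$. Clearly

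$$\max\{\operatorname{Tr}M,V(0)\}\le V(M)\le\operatorname{Tr}M+V(0).$$

**Theorem 3.1 (Lower Bound at Every Dataset).** Let $\kappa=1-\alpha^2q^2/(4\sigma^2)>0$. An unbiased $(\alpha,\sigma)$-private batch mechanism has $\chi^2(\mathbb P_{X'}\|\mathbb P_X)\le q^2/(\kappa\sigma^2)$ for adjacent datasets. Whenever its error at $X$ is finite,

$$\operatorname{Cov}(Y)\succeq M_X\quad\text{and}\quad\kappa^{-1}\operatorname{Cov}(Y)\in\mathcal K .$$

In particular, $\mathrm{err}(X)\ge\kappa V(M_X)$ for every $X$.

*Proof.* See Appendix A. ∎

Twice sampling with rates $(q_1,q_2)$, divided by $q_2$, is an unbiased batch mechanism with $q=q_1$. Its noise is independent of the data. Applying Theorem 3.1 at the empty dataset shows that this noise has variance at least $\kappa V(0)$. Its error is therefore at least $\operatorname{Tr}M_X+\kappa V(0)$.

For an example, take the square $\mathsf S=[-1,1]^2$ and measure variances in units of $\sigma^2$. A diagonal $C$ lies in $\mathcal K$ when $1/C_{11}+1/C_{22}\le1$, so the optimal Gaussian noise is $2I$. Suppose $M_X=\operatorname{diag}(4,0)$.

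| Strategy | Total covariance | Error |
|---|---|---|
| Add the optimal Gaussian noise | $\operatorname{diag}(6,2)$ | $8$ |
| Top up the sampling covariance to $2I$ | $\operatorname{diag}(4,2)$ | $6$ |
| Solve for $V(M_X)$ | $\operatorname{diag}(4,4/3)$ | $16/3$ |

Sampling error in the first coordinate frees privacy budget and lowers the noise in the second. The noise in the second coordinate now depends on the data in the first. This coupling is the main difficulty in what follows.

## 4 Fitting the Noise to the Sampling Error

### 4.1 Protection from the Other Records

We first fix the Gaussian noise and measure how much the discrete sampling error helps.

**Lemma 4.1 (Shifts of a Sampled Sum).** Let $Y=\sum_i\xi_iy_i+z$, where the $\xi_i$ are i.i.d. Bernoulli with variance $p>0$ and $z\sim\mathcal N(0,I)$ is independent of them. Put $M'=p\sum_i y_iy_i^T$. If $\|y\|\le\beta$ and all $\|y_i\|\le\beta$, where $\beta\le1$, then

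$$\sqrt{\chi^2(Y+y\,\|\,Y)}\le\sqrt{y^T(I+M')^{-1}y}+\beta^2\big(1+\sqrt{\|M'\|}\big).$$

*Proof.* See Appendix B. ∎

### 4.2 Noise Chosen from a Pilot Sample

We compute the noise from a small part of the batch, so that Lemma 4.1 applies to the rest. Fix a small $\eta>0$, a matrix $\Sigma\in\mathcal K$, and an orthogonal projector $\Pi$ of rank $k$ that commutes with $\Sigma$. Put each record of $B$ into a pilot $P$ independently with probability $\eta$, and set

$$W=\frac{1-q}{\eta}\sum_{i\in P}x_ix_i^T,\qquad A=\Pi W\Pi+\frac{\Sigma^{1/2}G\Sigma^{1/2}}{\eta\sigma},\qquad \widehat W=W-\Pi W\Pi+A. \tag{2}$$

Here $G$ is standard Gaussian, for the Frobenius inner product, among symmetric matrices on the range of $\Pi$. Note that $\mathbb EW=M_X$. Given a rule $\Omega=\Omega(A,W)$, we release only

$$Y=\sum_{i\in B}x_i+\mathcal N(0,\Omega). \tag{3}$$

This output is unbiased, with covariance $M_X+\mathbb E\Omega$.

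**Lemma 4.2 (Privacy of Pilot-Fitted Noise).** Let $\eta$ be below a small absolute constant, and let $\sigma^2\ge\eta^{-10}(k+\log2d+\alpha^2)$. Suppose that, for all $A$ and all $W\succeq0$:

1. $\Omega\succeq\eta(\Sigma+W)$.
2. $\Omega-\eta W+\widehat W\in\mathcal K$.
3. For $x\in\mathsf S$, the matrix $\Omega'=\Omega(A,W+\frac{1-q}\eta xx^T)$ satisfies $\|\Omega^{-1/2}\Omega'\Omega^{-1/2}-I\|_F\le1/\sigma$.

Then (3) is $\big(\alpha,(1+O(\sqrt\eta))\alpha q^2/(2\sigma^2)\big)$-RDP.

*Proof.* See Appendix C. ∎

It follows that $V(M_X)$ can be attained at any one dataset chosen in advance. Below, $c_1$ is a large absolute constant and $\gamma\in(0,1)$.

**Corollary 4.3 (A Target Fixed in Advance).** Let $C\in\mathcal K$ and $\sigma^2\ge c_1\gamma^{-20}(\log2d+\alpha^2)$. Some unbiased $(\alpha,\sigma)$-private batch mechanism has $\operatorname{Cov}(Y)\preceq(1+\gamma)C$ whenever $M_X\preceq C$.

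*Proof.* See Appendix D. ∎

### 4.3 One Mechanism for All Datasets

Let $w_k(\mathsf S)=\min_{\operatorname{rank}\Pi=k}\max_{s\in\mathsf S}\|s-\Pi s\|$ be the Kolmogorov width, and define

$$D(\mathsf S)=\min_{0\le k\le d}\Big\{k+\frac{d\,w_k(\mathsf S)^2}{\Gamma(\mathsf S)^2}\Big\}.$$

Let $C_0$ attain $V(0)$. Projecting onto its top $k$ eigenvectors gives $w_k^2\le\Gamma^2/(k+1)$, and isotropic noise gives $\Gamma^2\le dw_0^2$. Hence

$$1\le D(\mathsf S)\le2\sqrt d .$$

The first term in $D$ pays for estimating a $k\times k$ block privately. The second bounds the influence of one record on the noise outside that block.

**Algorithm 1: Private Aggregation with Sampling-Fitted Noise**

1. Take a projector $\Pi$ attaining $D(\mathsf S)$. With $\Pi^\perp=I-\Pi$ and $\lambda=V(0)/d$, set $\Sigma=2\Pi C_0\Pi+2\Pi^\perp C_0\Pi^\perp+\lambda I$.
2. Draw the batch and the pilot, and compute (2).
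3. Over $N\succ0$ and $T\in\mathbb R^{d\times d}$, solve
$$\min\ \operatorname{Tr}N-\eta\lambda\log\det(N/\lambda)+\tfrac1\eta\|T\|_F^2\quad\text{s.t.}\quad N+\widehat W+\Sigma^{1/2}T+T^T\Sigma^{1/2}\in\mathcal K. \tag{4}$$
4. Output (3) with $\Omega=N+\frac1\eta T^TT+\eta(\Sigma+W)$.

The slack variable $T$ makes the solution stable however many constraints $\mathsf S$ imposes. Because $T$ need not be symmetric, a change in the off-diagonal block $\Pi W\Pi^\perp$ is charged only for the short vector $\Pi^\perp x$. That block is too large to estimate privately.

**Theorem 4.4 (Instance-Optimal Perturbation).** For every $\mathsf S$, $q\in(0,1)$ and $\alpha\ge2$, if

$$\sigma^2\ge c_1\gamma^{-20}\big(D(\mathsf S)+\log2d+\alpha^2\big),$$

then Algorithm 1, calibrated as in Appendix D, is unbiased and $(\alpha,\sigma)$-private, and

$$\mathrm{err}(X)\le(1+\gamma)V(M_X)\qquad\text{for every dataset }X.$$

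In particular, for fixed $\alpha$ and $\gamma$, a noise multiplier of order $d^{1/4}$ suffices for all $\mathsf S$.

*Proof.* See Appendix D. ∎

## 5 The Dimension Threshold Is Tight

For $d=k^2+k$, consider

$$\mathsf S_k=\{(\sqrt k\,a,\ au^T):\ a,u\in\mathbb R^k,\ \|a\|\le1,\ \|u\|\le1\}\subset\mathbb R^k\times\mathbb R^{k\times k}.$$

Up to the scaling of the two blocks, these are the bias and weight gradients of a linear layer with clipped input $u$ and clipped backpropagated signal $a$.

**Theorem 5.1 (Price of Adaptation).** There is an absolute constant $c_0>0$ with the following property. Let $\mathsf S=\mathsf S_k$, $q\le1/2$, $\alpha\ge2$, and

$$\alpha/c_0\le\sigma\le c_0d^{1/4}.$$

Then every unbiased $(\alpha,\sigma)$-private batch mechanism has a dataset $X$ with $\mathrm{err}(X)>(1+c_0)V(M_X)$.

*Proof.* See Appendix E. ∎

When $\sqrt{\log d}\ll\sigma\ll d^{1/4}$, Corollary 4.3 attains the benchmark at each dataset separately. The loss therefore comes from not knowing the dataset in advance.

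To see the reason, note that the optimal weight noise has $k$ columns, each with a covariance determined by the bias gradients. Gaussian columns would reveal too much about those gradients. A mechanism could leak less by using low-rank noise with the same covariance. The proof shows that such noise cannot carry an unbiased signal efficiently.

## 6 Applications

**Symmetric sets.** For sets invariant under sign changes and permutations, [1] shows that isotropic noise is the optimal Gaussian noise, that is, $\Gamma^2=dw_0^2$. Hence $D(\mathsf S)=1$, and Theorem 4.4 needs only $\sigma^2\gtrsim\log 2d+\alpha^2$. This covers every mixture of $l_p$ clippings, including the $l_2$–$l_\infty$ clipping used for twice sampling.

**Hybrid clipping.** Suppose orthogonal blocks of ranks $r_j$ are clipped to radii $b_j$. Then $\Gamma=\sum_jb_j\sqrt{r_j}$ by [1], and taking $k=0$ gives

$$D(\mathsf S)\le\frac{d\sum_jb_j^2}{\big(\sum_jb_j\sqrt{r_j}\big)^2}.$$

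The right side is the factor by which optimal Gaussian noise improves on isotropic noise. In the ResNet22 example of [1], with $d=291{,}898$, $r_1=1000$ and radii $(2.5,1)$, it is about $5.5$.

If $M$ is block diagonal, with eigenvalues $m_{jl}$ in block $j$, then

$$V(M)=\min\Big\{\sum_{j,l}\max(\lambda_j,m_{jl}):\ \lambda_j>0,\ \sum_j\frac{b_j^2}{\lambda_j}\le\frac1{\sigma^2}\Big\}.$$

Indeed, averaging over sign changes in a blockwise eigenbasis of $M$ makes $C$ diagonal. The constraint $C\in\mathcal K$ then involves only the smallest entry $\lambda_j$ in each block.

**Full-batch accuracy.** If $M_X\preceq C_0$, then $V(M_X)=V(0)$. Algorithm 1 is then within $1+\gamma$ of the optimal full-batch Gaussian mechanism at the same privacy. At $M_X=C_0$, twice sampling with the same number of gradient evaluations has error at least $(1+\kappa)V(0)$, which is asymptotically twice as large.

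## 7 Related Works

**Sensitivity Geometry**: Nikolov and Tang [5] study $\Gamma$ for general domains and prove that Gaussian noise is nearly optimal among unbiased mechanisms. The privacy half of Theorem 3.1 follows their use of the Hammersley–Chapman–Robbins inequality. Do and Alabi [6] give semidefinite duality for data-independent Gaussian covariances. Wei, Bienstock and Polychroniadou [7] study the asymptotic optimality of Gaussian noise in high dimension.

**Sampling Error as Noise**: Topping up existing randomness to a fixed target is an established idea, and Corollary 4.3 is an instance of it. Hyland and Tople [8] and Zhang, Psounis and Avestimehr [9] use it for privacy, treating the existing randomness as Gaussian. Das, Nagaraj and Raj [10] analyze it for Langevin sampling. Theorems 4.4 and 5.1 concern the further problem in which the target itself must move with the data.

**Unknown Covariance**: Brown et al. [11] add noise whose covariance is data dependent, secret and stable. The noisy block in (2) follows Dwork et al. [12], and our stability argument adapts the nonexpansiveness of proximal maps [13]. Dagan et al. [14] separate large and small directions and obtain a $d^{1/4}$ term for anisotropic mean estimation. Gaucher et al. [15] show that this problem has no dimension-free solution when the covariance is unknown. In our problem the sensitivity set is public, and only the sampling error is unknown. Our lower bound builds on the score form of fingerprinting [16, 17], applied here to the nonlinear part of the likelihood ratio.

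## 8 Conclusion and Limitations

Once sampling error is counted, the optimal Gaussian noise problem acquires the extra constraint $C\succeq M_X$. One private mechanism attains its value at all datasets, and the noise multiplier this requires is of order $d^{1/4}$ for the hardest geometries.

**Limitations:** The gain in total error is at most a factor of two. Our constants are large, and we certify no improvement at noise multipliers near one. The lower bounds assume unbiasedness and access only to the batch. Solving (4) efficiently requires separation over $\mathcal K$, which can be hard. Finally, $D(\mathsf S)$ is tight in the worst case, but we have not determined the threshold for each individual set.

## References

1. H. Xiao, J. Wan, S. Devadas. Geometry of Sensitivity: Twice Sampling and Hybrid Clipping in Differential Privacy with Optimal Gaussian Noise and Application to Deep Learning. CCS 2023.
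2. I. Mironov. Rényi Differential Privacy. CSF 2017.
3. J. Tropp. *An Introduction to Matrix Concentration Inequalities*. 2015.
4. R. Vershynin. *High-Dimensional Probability*. 2018.
5. A. Nikolov, H. Tang. General Gaussian Noise Mechanisms and Their Optimality for Unbiased Mean Estimation. ITCS 2024.
6. T. Do, D. Alabi. Diffusion Sensitivity Geometry and Strong Duality for Optimal Privacy-Utility Tradeoffs. arXiv:2610.28991.
7. Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic Optimality of the High-Dimensional Gaussian Mechanism and Improved Low-Dimensional Mechanisms for Differential Privacy. arXiv:2606.08681.
8. S. Hyland, S. Tople. An Empirical Study on the Intrinsic Privacy of SGD. arXiv:1912.02919.
9. J. Zhang, K. Psounis, S. Avestimehr. Differentially Private Federated Learning without Noise Addition: When is it Possible? arXiv:2405.04551.
10. A. Das, D. Nagaraj, A. Raj. Utilising the CLT Structure in Stochastic Gradient based Sampling. arXiv:2206.03792.
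11. G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-Aware Private Mean Estimation Without Private Covariance Estimation. arXiv:2106.13329.
12. C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss. STOC 2014.
13. J.-J. Moreau. Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France, 1965.
14. Y. Dagan, M. Jordan, X. Yang, L. Zakynthinou, N. Zhivotovskiy. Dimension-free Private Mean Estimation for Anisotropic Distributions. arXiv:2411.00775.
15. R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-Free Private Mean Estimation is Impossible Without the Covariance. arXiv:2611.06615.
16. T. Cai, Y. Wang, L. Zhang. Score Attack: A Lower Bound Technique for Optimal Differentially Private Learning. 2023.
17. G. Kamath, A. Mouzakis, V. Singhal. New Lower Bounds for Private Estimation and a Generalized Fingerprinting Lemma. NeurIPS 2022.

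## Appendix A. Proof of Theorem 3.1

Let $L=d\mathbb P_{X'}/d\mathbb P_X$ and $t=\binom\alpha2q^2/\sigma^2$. Privacy in both directions gives $\mathbb EL^\alpha\le e^t$ and $\mathbb EL^{1-\alpha}\le e^t$. With $\theta=(\alpha+1)/(2\alpha-1)\in(0,1]$, put $g(y)=\theta y^\alpha+(1-\theta)y^{1-\alpha}$. By weighted AM–GM,

$$g''(y)=\alpha(\alpha-1)\big(\theta y^{\alpha-2}+(1-\theta)y^{-\alpha-1}\big)\ge\alpha(\alpha-1).$$

Taylor expansion at $1$ gives $1+\binom\alpha2\chi^2\le\mathbb Eg(L)\le e^t$. Since $t/(e^t-1)\ge1-t/2\ge\kappa$, the bound on $\chi^2$ follows.

For $X'=X\cup\{s\}$ and any vector $z$, unbiasedness gives $q\,z^Ts=\mathbb E[(L-1)z^T(Y-\mathbb EY)]$. Cauchy–Schwarz then yields $\operatorname{Cov}(Y)\succeq\kappa\sigma^2ss^T$.

The full batch has positive probability, so induction on $|X|$ shows that $\mathbb E[Y\mid B]=\sum_{i\in B}x_i$. Hence $\operatorname{Cov}(Y)\succeq M_X$, and $\kappa^{-1}\operatorname{Cov}(Y)$ is feasible for $V(M_X)$. ∎

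## Appendix B. Proof of Lemma 4.1

For $\|a\|\le1$, let $e_a=\exp(a^Tz-\|a\|^2/2)$ and $R_a=e_a-1-a^Tz$. Then

$$0\le\mathbb ER_aR_b=e^{a^Tb}-1-a^Tb\le(a^Tb)^2.$$

Put $\varsigma_i=1-2\xi_i$ and $h_i=\varsigma_i(e_{\varsigma_iy_i}-1)$. Shifting $Y$ by $\varsigma_iy_i$ has the same effect as flipping $\xi_i$. So, for bounded $\phi$,

$$\mathbb E[\phi(Y)h_i]=\mathbb E[\phi(Y)\mid\xi_i=1]-\mathbb E[\phi(Y)\mid\xi_i=0]=p^{-1}\mathbb E[\phi(Y)(\xi_i-\mathbb E\xi_i)].$$

Set $w=(I+M')^{-1}y$ and $\theta_i=y_i^Tw$, and define

$$\Xi=e_y-1+\sum_i\theta_i(\xi_i-\mathbb E\xi_i-ph_i).$$

The sum has conditional mean zero given $Y$. Thus $1+\mathbb E[\Xi\mid Y]$ is the likelihood ratio of $Y+y$ to $Y$, and $\chi^2\le\mathbb E\Xi^2$. Since $y-M'w=w$,

$$\Xi=w^T(Y-\mathbb EY)+R_y-\sum_ip\theta_i\varsigma_iR_{\varsigma_iy_i}.$$

The first term has second moment $y^T(I+M')^{-1}y$, and the second has second moment at most $\beta^4$. Conditional on the $\xi_i$, the second moment of the third is at most

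$$\sum_{i,j}p^2|\theta_i\theta_j|(y_i^Ty_j)^2\le\sum_ip\theta_i^2\,y_i^TM'y_i\le\beta^2\|M'\|\,w^TM'w\le\beta^4\|M'\|.$$

The triangle inequality in $L^2$ finishes the proof. ∎

## Appendix C. Proof of Lemma 4.2

Write $M=M_X$ and

$$\delta=\|(M+\Sigma)^{-1/2}(W-M)(M+\Sigma)^{-1/2}\|+\|G\|/(\eta\sigma).$$

Since $x_i^T\Sigma^{-1}x_i\le\sigma^{-2}$, inequality (1) applies to the first term with $L=\nu=1/(\eta\sigma^2)$. Also $\mathbb E\|G\|\le2\sqrt k$. Therefore

$$\pm(W-M)\preceq\delta(M+\Sigma),\qquad\pm(\widehat W-M)\preceq\delta(M+\Sigma),\qquad\mathbb E\delta=O(\eta^4). \tag{5}$$

Let $F$ be the output law at $X$. The law at $X\cup\{x\}$ is $(1-q)F+qF_+$, where $F_+=(1-\eta)F_1+\eta F_2$. Under $F_1$, the record $x$ is in the batch but not in the pilot, so $F_1$ is $F$ shifted by $x$. Under $F_2$, it is in both. Put $\beta=1/(\sqrt\eta\,\sigma)$. Condition 1 gives $\|\Omega^{-1/2}s\|\le\beta$ for $s\in\mathsf S$.

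**Step 1: a crude moment bound.** The likelihood ratio $L_0$ of $\mathcal N(\mu,I+\Delta)$ to $\mathcal N(0,I)$ satisfies

$$\log\mathbb EL_0^u=\tfrac{u(u-1)}2\mu^T(I+(1-u)\Delta)^{-1}\mu+\tfrac{1-u}2\log\det(I+\Delta)-\tfrac12\log\det(I+(1-u)\Delta).$$

Suppose $\|\mu\|,\|\Delta\|_F\le\beta$ and $u=\pm1/(4\beta)$. Since $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$, this expression is at most $5u^2\beta^2$.

Condition on the batch and pilot membership of the records of $X$, and reveal $A$. Putting $x$ in the pilot shifts $A$ by at most $1/\sigma\le\beta$, measured in the coordinates of $G$. This adds at most $u^2\beta^2$ to the log-moment. Given $A$, the bound above applies to $Y$ by condition 3. The total is at most $6/16<\log 2$.

By Jensen's inequality, each $L\in\{dF_1/dF,\ dF_2/dF,\ dF_+/dF\}$ therefore has $\mathbb E_FL^{\pm1/(4\beta)}\le2$. Put $l=|\log L|$, so that $\mathbb Ee^{l/(4\beta)}\le4$. Since $\alpha+5\le1/(8\beta)$,

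$$\mathbb E\big[l^je^{(\alpha+5)l}\big]=O(\beta^j),\qquad j=2,3. \tag{6}$$

As $|L-1|\le le^l$, we get $\chi^2(F_2\|F)=O(\beta^2)$.

**Step 2: the sharp bound for $F_1$.** Condition on $P$ and $G$, which fixes $\Omega$. Records outside $P$ enter the batch independently with probability $(1-\eta)q/(1-\eta q)$. Their sampling covariance is

$$M'=\frac{1-\eta}{(1-\eta q)^2}(M-\eta qW),\quad\text{so}\quad M'\preceq\frac M{1-\eta}\quad\text{and}\quad M\preceq\frac{M'}{1-\eta}+\eta W.$$

Suppose $\delta\le\eta^2$. Then (5) and condition 1 give $M'\preceq(2/\eta)\Omega$, and also

$$\Omega-\eta W+\widehat W\preceq\Omega+\frac{1+\eta^2}{1-\eta}M'+\eta^3W+\eta^2\Sigma\preceq(1+2\eta)(\Omega+M').$$

By condition 2, $x^T(\Omega+M')^{-1}x\le(1+2\eta)/\sigma^2$. Apply Lemma 4.1 after whitening by $\Omega$. Its remainder term is $O(\eta^{-3/2}\sigma^{-2})=O(\eta/\sigma)$, so the conditional $\chi^2$ is at most $(1+O(\eta))/\sigma^2$.

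The event $\delta>\eta^2$ has probability $O(\eta^2)$. On it, conditioning also on $B$ bounds $\chi^2$ by $e^{\beta^2}-1\le2/(\eta\sigma^2)$. Joint convexity gives $\chi^2(F_1\|F)\le(1+O(\eta))/\sigma^2$. The triangle inequality in $L^2(F)$ now yields

$$\sqrt{\chi^2(F_+\|F)}\le\frac{1+O(\eta)}\sigma+O(\eta\beta)=\frac{1+O(\sqrt\eta)}\sigma .$$

**Step 3: Rényi divergence.** Let $L=dF_+/dF$. The two directions of adjacency correspond to $u=\alpha$ and $u=1-\alpha$. In both cases $u(u-1)=\alpha(\alpha-1)$ and $|u-3|\le\alpha+2$. Taylor's theorem and (6) give

$$\mathbb E_F(1+q(L-1))^u\le1+\binom\alpha2q^2\big(\chi^2(F_+\|F)+O(\alpha\beta^3)\big).$$

Finally, $\alpha\beta^3=O(\eta/\sigma^2)$ because $\alpha\le\eta^5\sigma$. Taking logarithms proves the lemma. ∎

## Appendix D. Proofs of Corollary 4.3 and Theorem 4.4

**Calibration.** It suffices to prove both the privacy and the error bounds up to factors $1+O(\sqrt\eta)$. We then run the construction with $\sigma'=(1+c\sqrt\eta)\sigma$, for a large absolute $c$, which gives exact $(\alpha,\sigma)$-privacy. Multiplying by $(\sigma'/\sigma)^2$ turns a feasible matrix for $\sigma$ into one for $\sigma'$, so the error bound grows by at most this factor. We take $\eta$ to be a small absolute multiple of $\gamma^2$.

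**Proof of Corollary 4.3.** Take $\Sigma=C$ and $\Pi=0$. With $\widetilde W=C^{-1/2}WC^{-1/2}$, set

$$\Omega=C^{1/2}(I-\widetilde W)_+C^{1/2}+\eta(C+W).$$

Conditions 1 and 2 of Lemma 4.2 are immediate. The positive part is a projection onto a convex cone, so it is 1-Lipschitz in the Frobenius norm. The norm in condition 3 is thus at most $2/(\eta^2\sigma^2)\le1/\sigma$.

If $M_X\preceq C$, then (5) gives $\widetilde W\preceq(1+2\delta)I$. Hence $(I-\widetilde W)_+\preceq(1+2\delta)I-\widetilde W$, and $M_X+\mathbb E\Omega\preceq(1+O(\eta))C$. ∎

**Proof of Theorem 4.4.** Write $D=D(\mathsf S)$ and assume $\sigma^2\ge\eta^{-10}(D+\log2d+\alpha^2)$. We have

$$\Sigma=C_0+(\Pi-\Pi^\perp)C_0(\Pi-\Pi^\perp)+\lambda I.$$

So $\Sigma\in\mathcal K$, $\Sigma\succeq\lambda I$, $\operatorname{Tr}\Sigma=3V(0)$, and $\Sigma$ commutes with $\Pi$. By the definition of $D$, we have $k\le D$ and $\|\Pi^\perp x\|^2\le D\lambda/\sigma^2$ for $x\in\mathsf S$.

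Program (4) is feasible. Its objective is strictly convex and has compact sublevel sets, so the minimizer exists and is unique.

*Conditions 1 and 2.* The first is immediate. The second follows from the constraint in (4), because $\Sigma^{1/2}T+T^T\Sigma^{1/2}\preceq\eta\Sigma+\frac1\eta T^TT$.

*Condition 3.* With $A$ fixed, adding $x$ to the pilot changes $\widehat W$ by

$$\tfrac{1-q}\eta(xx^T-\Pi xx^T\Pi)=\Sigma^{1/2}H+H^T\Sigma^{1/2},\qquad H=\tfrac{1-q}\eta\Sigma^{-1/2}(I-\tfrac12\Pi^\perp)x\,(\Pi^\perp x)^T.$$

Put $\zeta=\sqrt D/(\eta^2\sigma^2)\le\eta^3/\sigma$. Since $\Sigma$ and $\Pi$ commute, $\|H\|_F\le\eta\sqrt\lambda\,\zeta$.

Let $(N,T)$ and $(N',T')$ be the old and new solutions. Then $(N',T'+H)$ is feasible for the old program, and $(N,T-H)$ is feasible for the new one. Adding the two first-order optimality inequalities gives

$$\eta\lambda\langle N^{-1}-N'^{-1},N'-N\rangle+\tfrac2\eta\|T'-T\|_F^2\le\tfrac2\eta\|T'-T\|_F\|H\|_F.$$

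The inner product equals $\sum_i(\tau_i-1)^2/\tau_i\ge0$, where the $\tau_i$ are the eigenvalues of $N^{-1}N'$. Hence $\|T'-T\|_F\le\|H\|_F$ and $\sum_i(\tau_i-1)^2/\tau_i\le\zeta^2/2$. In particular $\tau_i\le2$, so $\sum_i(\tau_i-1)^2\le\zeta^2$.

Now conjugate each part of $\Omega'-\Omega$ by $\Omega^{-1/2}$ and take Frobenius norms.

- The change in $N$ contributes at most $\zeta$, since $\Omega\succeq N$.
- The matrix $\eta^{-1/2}T\Omega^{-1/2}$ has operator norm at most $1$. Replacing $T$ by $T'$ moves it by at most $\zeta$ in Frobenius norm, since $\Omega\succeq\eta\lambda I$. So the change in $\frac1\eta T^TT$ contributes at most $2\zeta+\zeta^2$.
- The change in $\eta W$ contributes at most $x^T\Omega^{-1}x\le1/(\eta\sigma^2)\le\zeta$.

The total is at most $5\zeta\le1/\sigma$, so Lemma 4.2 applies.

*Error.* Let $M=M_X$, and let $C_*$ attain $V=V(M)$. By (5), the choice $T=0$ and $N=C_*-M+\delta(M+\Sigma)+\eta\lambda I$ is feasible. Compare the minimizer with this point, using $\log\det(N/\lambda)\le\operatorname{Tr}N/\lambda$, $\lambda d\le V$ and $\operatorname{Tr}(M+\Sigma)\le4V$. This gives

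$$(1-\eta)\operatorname{Tr}N+\tfrac1\eta\|T\|_F^2\le V-\operatorname{Tr}M+\big(4\delta+\eta+\eta\log\tfrac1\eta\big)V.$$

Taking expectations, $\mathrm{err}(X)=\operatorname{Tr}M+\mathbb E\operatorname{Tr}\Omega\le(1+O(\eta\log\frac1\eta))V$. ∎

## Appendix E. Proof of Theorem 5.1

Let $\eta$ be a small absolute constant. Suppose that $\alpha/\eta\le\sigma\le\eta\sqrt k$ and that $\mathrm{err}(X)\le(1+\eta)V(M_X)$ for all $X$. We derive a contradiction, which proves the theorem with $c_0=\eta/2$. Note that $\kappa\ge1-\eta$, $1/\sigma\le\eta$ and $k^{-1/2}\le\eta^2$. Put $v=k^2\sigma^2$.

**Step 0: random datasets.** Let $\vartheta=(U,\Theta)$ be a pair of $k\times k$ matrices of norm at most $1/4$, with $U$ symmetric and traceless. Let $p_\vartheta$ be the density of

$$\xi=(g,h)\sim\mathcal N\left(0,\begin{pmatrix}I+U&\Theta\\ \Theta^T&I\end{pmatrix}\right).$$

This covariance has eigenvalues in $[1/2,3/2]$. With $a=g/\|g\|$ and $u=h/\|h\|$, the corresponding record is $s(\xi)=(\sqrt k\,a,au^T)$. Both $\|g\|^2$ and $\|h\|^2$ have mean $k$ and fourth central moment $O(k^2)$. Therefore

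$$\mathbb E\|\sqrt k\,a-g\|^2=O(1),\qquad\mathbb E\|au^T-gh^T/k\|_F^2=O(1/k). \tag{7}$$

The dataset consists of a Poisson number of independent records, with mean $n=4k\sigma^2/(q(1-q))$. Until Step 4, $\vartheta$ is fixed and all bounds are uniform in it.

Put $R=4(I+U)$, whose eigenvalues lie in $[3,5]$, and $f(R)=I+(R-I)^{-1}$. Define

$$M_*=k\sigma^2R\oplus0,\qquad C_*=k\sigma^2R\oplus\sigma^2f(R),$$

where the second block acts on matrices by left multiplication. Since $R^{-1}+f(R)^{-1}=I$, we have $s^TC_*^{-1}s\le\sigma^{-2}$ on $\mathsf S_k$, with equality when $\|a\|=\|u\|=1$. Thus $V(M_*)\le\operatorname{Tr}C_*=O(v)$.

By (7), replacing each record by $(g,0)$ changes $M_X$ by $O(k^{3/2}\sigma^2)$ in expected trace norm. The resulting $k\times k$ block has mean $k\sigma^2R$ and mean squared Frobenius deviation $O(k^3\sigma^2)$. Its expected trace-norm deviation is therefore $O(k^2\sigma)$. Hence

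$$\mathbb E\|M_X-M_*\|_1=O(\eta v). \tag{8}$$

Let $\bar Y=Y-\mathbb E[Y\mid X]$, and let $Z$ and $\bar Z$ be the matrix blocks of $Y$ and $\bar Y$. By (7), $\|\mathbb Eau^T\|_F=O(k^{-1/2})$. Since $qn=O(k\sigma^2)$,

$$\mathbb E\|Z-\bar Z\|_F^2=q^2n+q^2n^2\|\mathbb Eau^T\|_F^2=O(k\sigma^4)=O(\eta^2v). \tag{9}$$

The last equality is the essential use of the upper bound on $\sigma$.

**Step 1: the covariance is forced.** Let $C=\mathbb E\bar Y\bar Y^T$. Adding $(M'-M)_+$ to a feasible matrix shows that $V(M')\le V(M)+\|M'-M\|_1$. So our assumption and (8) give $\operatorname{Tr}C\le\operatorname{Tr}C_*+O(\eta v)$. By Theorem 3.1, $C\succeq\mathbb EM_X$ and $C/\kappa\in\mathcal K$.

Let $\Lambda=(R-I)^{-2}\oplus I$, so that $I/16\preceq\Lambda\preceq I$. Let $(r_i,a_i)$ be orthonormal eigenpairs of $R$, and put $s_{ij}^\pm=(\sqrt k\,a_i,\pm a_ie_j^T)$. Then

$$C_*\Lambda C_*=\tfrac12\sigma^4\sum_{i,j,\pm}f(r_i)^2\,s_{ij}^\pm(s_{ij}^\pm)^T.$$

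Each of these vectors satisfies $s^TC^{-1}s\le\kappa^{-1}s^TC_*^{-1}s$. Hence $\operatorname{Tr}(C_*\Lambda C_*C^{-1})\le\operatorname{Tr}(\Lambda C_*)+O(\eta v)$.

Next, $(I-\Lambda)M_*=(I-\Lambda)C_*$, so (8) gives $\operatorname{Tr}((I-\Lambda)C)\ge\operatorname{Tr}((I-\Lambda)C_*)-O(\eta v)$. Thus $\operatorname{Tr}(\Lambda C)\le\operatorname{Tr}(\Lambda C_*)+O(\eta v)$. Adding the two bounds yields

$$\operatorname{Tr}\big(\Lambda(C-C_*)C^{-1}(C-C_*)\big)=O(\eta v).$$

It follows that

$$\|C-C_*\|_1\le\|(C-C_*)C^{-1/2}\|_F\|C^{1/2}\|_F=O(\sqrt\eta\,v). \tag{10}$$

**Step 2: the likelihood ratio is almost linear.** Draw $\xi\sim p_\vartheta$ independently of $(X,Y)$. Put $t=(g,(gh^T-\Theta)/k)$, which has mean zero, and

$$\ell=\frac1q\Big(\frac{d\mathbb P_{X\cup\{s(\xi)\}}}{d\mathbb P_X}(Y)-1\Big),\qquad\ell_0=t^TC_*^{-1}\bar Y.$$

Theorem 3.1 gives $\mathbb E\ell^2\le1/(\kappa\sigma^2)$, and unbiasedness gives $\mathbb E[\ell\bar Y\mid X,\xi]=s(\xi)$. By (7), $\mathbb E\|C_*^{-1/2}(s-t)\|^2=O(1/(k\sigma^2))$. Hence both $\mathbb E\ell\ell_0=\mathbb E\,t^TC_*^{-1}s$ and $\mathbb E\,t^TC_*^{-1}t$ equal $(1+O(\eta))/\sigma^2$.

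The variance formula for Gaussian quadratic forms gives $Q:=\mathbb Ett^T\preceq O(1)(I\oplus k^{-2}I)$. So $\|C_*^{-1}QC_*^{-1}\|=O(1/(v\sigma^2))$, and by (10),

$$\mathbb E\ell_0^2=\operatorname{Tr}(C_*^{-1}QC_*^{-1}C)\le(1+O(\sqrt\eta))/\sigma^2.$$

Together these give

$$\mathbb E(\ell-\ell_0)^2=O(\sqrt\eta/\sigma^2). \tag{11}$$

**Step 3: the score.** Define $\Xi=(\Xi_U,\Xi_\Theta)=nq\,\mathbb E_\xi[\ell\,\nabla_\vartheta\log p_\vartheta(\xi)]$. The score of the dataset is $\sum_i\nabla\log p_\vartheta(\xi_i)$. For a Poisson sample, summing over its points equals, in expectation, $n$ times adding one independent point. Since $\mathbb E\nabla\log p_\vartheta(\xi)=0$, every bounded $\phi$ satisfies

$$\nabla_\vartheta\mathbb E\phi(Y)=n\,\mathbb E\big[\phi(Y)(1+q\ell)\nabla\log p_\vartheta(\xi)\big]=\mathbb E[\phi(Y)\Xi]. \tag{12}$$

The mean of $(g,gh^T/k)$ is $(0,\Theta/k)$, which does not depend on $U$. Differentiating it shows that the contribution of $\ell_0$ to $\Xi$ is exactly $(0,J\bar Z)$, where

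$$J=\tfrac4{1-q}f(R)^{-1},\qquad2I\preceq J\preceq7I.$$

In every direction of unit Frobenius norm, $\nabla\log p_\vartheta(\xi)$ has variance $O(1)$. So the contribution of $\ell-\ell_0$ has squared norm at most $O(n^2q^2)\,\mathbb E_\xi(\ell-\ell_0)^2$. By (9) and (11),

$$\mathbb E\|\Xi_U\|_F^2+\mathbb E\|\Xi_\Theta-JZ\|_F^2=O(\sqrt\eta\,v). \tag{13}$$

**Step 4: a prior.** Consider either the space of all $k\times k$ matrices or that of traceless symmetric ones. A standard Gaussian $G$ in either space has $\mathbb E\|G\|\le3\sqrt k$. The function $\omega(G)=(4\sqrt k-\|G\|)_+$ is 1-Lipschitz in the Frobenius norm, and $\mathbb E\omega^2\ge k$.

Reweight the Gaussian law by $\omega^2$ and divide the resulting matrix by $16\sqrt k$. Draw $U$ and $\Theta$ independently in this way from their respective spaces. The prior density is Lipschitz and supported where both norms are at most $1/4$. Each component of its score is $\psi=\psi'+\psi''$, with $\psi'=-16\sqrt k\,G$ and $\psi''=32\sqrt k\,\nabla\omega/\omega$. Therefore

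$$\|\psi'\|\le64k,\qquad\mathbb E\|\psi''\|_F^2=O(1).$$

From now on, expectations include the prior. Integrating (12) by parts gives

$$\mathbb E[\Xi_U+\psi_U\mid Y]=0,\qquad\mathbb E[\Xi_\Theta+\psi_\Theta\mid Y]=0. \tag{14}$$

**Step 5: large singular values carry little variance.** Split the singular value decomposition of $Z$ at $64k$, writing $Z=Z_{\rm lo}+Z_{\rm hi}$. Then

$$\langle Z_{\rm hi},JZ\rangle=\operatorname{Tr}(JZ_{\rm hi}Z_{\rm hi}^T)\ge2\|Z_{\rm hi}\|_F^2,\qquad|\langle Z_{\rm hi},\psi'_\Theta\rangle|\le64k\|Z_{\rm hi}\|_1\le\|Z_{\rm hi}\|_F^2.$$

Pair the second identity in (14) with $Z_{\rm hi}$. This gives

$$\mathbb E\|Z_{\rm hi}\|_F^2\le\mathbb E\langle Z_{\rm hi},\,JZ-\Xi_\Theta-\psi''_\Theta\rangle .$$

By Cauchy–Schwarz and (13),

$$\mathbb E\|Z_{\rm hi}\|_F^2=O(\sqrt\eta\,v). \tag{15}$$

**Step 6: the remaining part reveals $U$.** Let $\Phi=Z_{\rm lo}Z_{\rm lo}^T$. Since $\|\Phi\|_F\le64k\|Z\|_F$, we have $\mathbb E\|\Phi\|_F^2=O(k^2v)$. By (13) and (14),

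$$|\mathbb E\langle\Phi,\psi'_U\rangle|=|\mathbb E\langle\Phi,\Xi_U+\psi''_U\rangle|=O(\eta^{1/4}kv).$$

The matrix $\mathbb E[\bar Z\bar Z^T\mid\vartheta]$ is the sum of the $k$ diagonal blocks of $C$ that correspond to the columns of $Z$. Taking this sum does not increase the trace norm, and it maps $C_*$ to $k\sigma^2f(R)$. So (9), (10) and (15) give

$$\mathbb E\big\|\mathbb E[\Phi\mid\vartheta]-k\sigma^2f(R)\big\|_1=O(\sqrt\eta\,v).$$

The matrix $\psi'_U$ is a function of $\vartheta$ with norm at most $64k$. The last two displays therefore imply $|\mathbb E\langle f(R),\psi'_U\rangle|=O(\eta^{1/4}k^2)$. The part $\psi''_U$ contributes only $O(\sqrt k)$, so

$$|\mathbb E\langle f(R),\psi_U\rangle|=O(\eta^{1/4}k^2). \tag{16}$$

On the other hand, the derivative of $U\mapsto f(R)$ in direction $H$ is $-4(R-I)^{-1}H(R-I)^{-1}$. For symmetric $H$ with $\|H\|_F=1$, its inner product with $H$ is at most $-1/4$. Integrating by parts along an orthonormal basis of the traceless symmetric matrices gives

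$$\mathbb E\langle f(R),\psi_U\rangle\ge\frac14\Big(\frac{k(k+1)}2-1\Big)\ge\frac{k^2}8 .$$

For small enough $\eta$, this contradicts (16). ∎
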